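# A Short Convergence Proof of the Orthomin(k) Method for Linear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

A short proof is given of the error bound of Zhang and Oyanagi for the CR-LS(k) method. Their two hypotheses are unchanged: the mapping matrix B vanishes on the orthogonal complement of Im(A), and the symmetric part of AB is positive definite on Im(A). Their constant is obtained from one identity between consecutive residuals and the arithmetic–geometric mean inequality. No matrix is inverted, and no comparison with another iteration is made.

## 1. Introduction

The Orthomin(k) method of Vinsome [1] was extended by Zhang and Oyanagi [2] to the least squares problem

$$\min_x\|b-Ax\|, \tag{1}$$

where $A$ is a real $m\times n$ matrix. Their method, CR-LS(k), turns residuals into correction vectors by means of an $n\times m$ mapping matrix $B$. Their main result [2, Theorem 2] gives an explicit rate of linear convergence when $B$ vanishes on $\mathrm{Im}(A)^\perp$ and the symmetric part of $AB$ is positive definite on $\mathrm{Im}(A)$.

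The rate and its proof go back to the analysis of square systems by Eisenstat, Elman and Schultz [3]. The decrease of the residual is bounded below by a product of two quotients, one of which is estimated through a formula for the symmetric part of an inverse matrix. The same factorization underlies later field-of-values estimates [4, 5]. A different technique, developed for stationary iterations, splits the iteration matrix and optimizes two parameters [6].

In this paper we prove the theorem of [2] in full by a more direct argument. The new residual is orthogonal both to the step just taken and to the image of the old residual under $AB$. With these two facts, expanding a single quadratic form gives the bound. We have not found this derivation in earlier work.

Section 2 states the algorithm and proves the two orthogonality relations. Section 3 proves the bound. Section 4, which is not needed for the proof, compares it with the earlier arguments, and Section 5 concludes.

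## 2. CR-LS(k) Methods

Let $k\ge0$ be an integer, let $b$ and $x_0$ be arbitrary, and put $r_0=b-Ax_0$. Write $J_i=\{j:\max(0,i-k)\le j<i\}$. Step $i=0,1,\ldots$ of CR-LS(k) is

$$\begin{aligned}
p_i&=Br_i-\sum_{j\in J_i}\frac{(ABr_i,Ap_j)}{(Ap_j,Ap_j)}\,p_j, &\qquad \alpha_i&=\frac{(r_i,Ap_i)}{(Ap_i,Ap_i)},\\
x_{i+1}&=x_i+\alpha_ip_i, & r_{i+1}&=r_i-\alpha_iAp_i .
\end{aligned} \tag{2}$$

Thus $r_i=b-Ax_i$, and the step can be completed whenever $Ap_i\neq0$. This is algorithm (4) of [2] with two misprints corrected: in the formula for $p_{i+1}$ there, $Br_i$ and $\min(k-1,j)$ should read $Br_{i+1}$ and $\min(k-1,i)$.

The following property is standard [2, 3], and it is all that we need to know about the algorithm.

**Theorem 1.** After step $i$, the vectors $Ap_j$ $(j\in J_i)$, $Ap_i$ and $r_{i+1}$ are pairwise orthogonal. In particular,

$$(r_{i+1},\,r_i-r_{i+1})=0,\qquad (r_{i+1},\,ABr_i)=0. \tag{3}$$

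**Proof**

The vectors $Ap_j$ $(j\in J_i)$ and $r_i$ are pairwise orthogonal, trivially for $i=0$ and by induction for $i>0$. Hence $Ap_i$ is $ABr_i$ minus its orthogonal projection onto the span of these $Ap_j$. So $Ap_i$ is orthogonal to them, and therefore so is $r_{i+1}=r_i-\alpha_iAp_i$. The choice of $\alpha_i$ gives $(r_{i+1},Ap_i)=0$. Finally, $r_i-r_{i+1}$ and $ABr_i$ are linear combinations of $Ap_i$ and the $Ap_j$ $(j\in J_i)$, which gives Eq. (3). QED.

## 3. Convergence Properties

Let $A\ne0$ have any rank. Let the columns of $Q$ be an orthonormal basis of $\mathrm{Im}(A)$, so that $P=QQ^T$ is the orthogonal projection onto $\mathrm{Im}(A)$. The least squares residual is $\bar r=b-Pb$. Put

$$C=Q^TABQ,\qquad M=(C+C^T)/2,\qquad R=(C-C^T)/2 .$$

The skew-symmetric matrix $R$ is normal, so its spectral radius $\rho(R)$ equals $\|R\|_2$.

**Theorem 2** (Zhang and Oyanagi). Suppose that

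(a) $BP=B$, and

(b) $M$ is positive definite.

Then, as long as $r_i\ne\bar r$, step $i$ of algorithm (2) can be completed, and

$$\frac{\|r_{i+1}-\bar r\|^2}{\|r_i-\bar r\|^2}\le 1-\frac{\lambda_{\min}^2(M)}{\lambda_{\max}(M)\lambda_{\min}(M)+\rho(R)^2}. \tag{4}$$

**Proof**

Write $\mu=\lambda_{\min}(M)>0$, $L=\lambda_{\max}(M)$, $\rho=\rho(R)$ and $u=Q^Tr_i$. Then $r_i-\bar r=Pr_i=Qu$, and (a) gives $ABr_i=PABPr_i=QCu$.

If $Ap_i=0$, then $ABr_i$ lies in the span of the $Ap_j$ $(j\in J_i)$, which is orthogonal to $r_i$ by Theorem 1. Then $0=(r_i,ABr_i)=(u,Mu)$, so $u=0$ and $r_i=\bar r$. Hence the step can be completed when $r_i\neq\bar r$.

Put $w=Q^Tr_{i+1}$ and $z=u-w$. Then $r_{i+1}-\bar r=Qw$, and Eq. (3) reads

$$(w,z)=0,\qquad (w,Cu)=0. \tag{5}$$

Since $(w,Rw)=0$, the second relation says that $(w,Mu)=-(w,Ru)=-(w,Rz)$. Expanding $(z,Mz)=(u-w,M(u-w))$ therefore gives

$$(u,Mu)+(w,Mw)=(z,Mz)-2(w,Rz). \tag{6}$$

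By Eq. (6) and the arithmetic–geometric mean inequality,

$$\mu\|u\|^2+\mu\|w\|^2\;\le\; L\|z\|^2+2\rho\|w\|\,\|z\|\;\le\;\Big(L+\frac{\rho^2}{\mu}\Big)\|z\|^2+\mu\|w\|^2. \tag{7}$$

Cancel $\mu\|w\|^2$. Since $(w,z)=0$, we obtain

$$\|w\|^2=\|u\|^2-\|z\|^2\le\Big(1-\frac{\mu^2}{L\mu+\rho^2}\Big)\|u\|^2,$$

which is Eq. (4). QED.

## 4. Comparison with Earlier Proofs

The orthogonality relations and the passage to $\mathrm{Im}(A)$ are shared with [2]. From that point the proof in [2], following [3], takes five further steps:

1. It shows that $\|Ap_i\|\le\|ABr_i\|$ and $(r_i,Ap_i)=(r_i,ABr_i)$, which reduces the estimate to the case $k=0$.
2. It factors the resulting bound into $(u,Cu)/\|u\|^2$ and $(u,Cu)/\|Cu\|^2$.
3. It changes variables to bound the second factor by the least eigenvalue of $(C^{-1}+C^{-T})/2$.
4. It derives the matrix identity $(C^{-1}+C^{-T})/2=(M+R^TM^{-1}R)^{-1}$.
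5. It estimates the greatest eigenvalue of $M+R^TM^{-1}R$.

None of these steps occurs above: Eqs. (6) and (7) replace all five. The saving comes from applying the positivity of $M$ to the new residual as well as to the old one. The term $(w,Mw)$ absorbs the part of the skew term that involves $w$, and what remains is exactly the constant in Eq. (4). Expanding the square of a difference and absorbing a cross term is a familiar device in energy estimates. Our contribution is its application to the pair of relations (5).

Inverses can also be avoided by a second route. A step of Orthomin(k) is at least as good as any stationary step $u\mapsto(I-\tau C)u$, a fact used for example by Drăgănescu and Spinu [7, Theorem 2]. One may then bound $\|I-\tau C\|_2$ as Samarskii and Nikolaev do [6], by writing

$$I-\tau C=(\theta I-\tau M)+((1-\theta)I-\tau R)$$

and estimating the two terms separately. With optimal $\theta$ and $\tau$, this yields a constant that is in general sharper than the one in Eq. (4). As a proof of Theorem 2, however, it needs, in addition to Theorem 1, the comparison step, two operator norm computations, a choice of both parameters, and a scalar inequality to reach Eq. (4). The proof in Section 3 has no auxiliary iteration and no parameter to choose.

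## 5. Conclusion

Under conditions (a) and (b), the error bound for CR-LS(k) follows from the two orthogonality relations (3) and the identity (6). The proof covers every $k\ge0$, every right-hand side and starting point, and rank-deficient matrices. It also shows that the method cannot break down before it reaches a least squares solution.
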